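# Estimation of a distribution from real and artificial data: minimax rates in total variation for every class of functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=m(X)$, where $m$ is an unknown member of a known class $\mathcal M$. We observe $n$ exact values of $m$ at random points and estimate the distribution of $Y$. Risks are maximized over $\mathcal M$ and over all finitely supported distributions of $X$. It is shown that, when the distribution of $X$ is known, the minimax total variation risk of *every* class is zero, of order $1/n$, of order $1/\sqrt n$, or bounded away from zero. The cases are characterized combinatorially, and the exact asymptotic constant is found in the case $1/\sqrt n$. For each $n$, a combinatorial formula gives the risk up to a logarithmic factor and an additive term $1/n$. For convex classes of $[0,1]$-valued functions, a corresponding formula holds for the $L_1$ error after smoothing with a compactly supported Lipschitz kernel of any bandwidth $h\le1$. This leads to a density estimate whose error bound holds for every distribution of $X$. If the distribution of $X$ is replaced by $N$ additional observations of $X$, the risk is, up to a factor five, the sum of the above risk and the worst-case error of $n+N$ real observations of $Y$.

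*AMS classification:* Primary 62G07; secondary 62C20, 68Q32.

*Key words and phrases:* Artificial data, density estimation, minimax risk, pseudo-cubes, total variation.

## 1 Introduction

Consider independent copies $X_1,X_2,\ldots$ of a random vector $X$ in $\mathbb R^d$ with distribution $\mu$, and an unknown function $m:\mathbb R^d\to\mathbb R$. The inputs are cheap, the outputs $Y_i=m(X_i)$ are expensive, and the object of interest is the distribution $q$ of $Y=m(X)$. Devroye, Felber and Kohler (2013) introduced three versions of this problem. In each of them one observes $\mathcal D_n=\{(X_1,Y_1),\ldots,(X_n,Y_n)\}$.

- (i) In the classical model nothing else is available.
- (ii) In the finite information model one also sees $X_{n+1},\ldots,X_{n+N}$.
- (iii) In the full information model $\mu$ is known.

These authors fit a regression estimate $m_n$ and apply a kernel density estimate to the artificial data $m_n(X_{n+i})$. They prove consistency when the error of $m_n$ is small compared with the bandwidth. They stress that estimating $q$ differs from estimating $m$, and show for discrete $X$ that the rate $1/\sqrt n$ of model (i) can be beaten in model (iii). They ask how model (ii) connects the two, and call for a minimax theory under restrictions on $m$.

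We develop such a theory without singling out a particular restriction. Let $\mathcal M$ be a nonempty class of functions. Fix a Lipschitz continuous density $K$ which vanishes outside $[-1,1]$, and set $K_h(u)=K(u/h)/h$. For a finite signed measure $\nu$ let $\|\nu\|_0$ be its total variation norm, and let
$$\|\nu\|_h=\int|(K_h*\nu)(y)|\,dy\qquad(h>0).$$
An estimate $\hat q$ is a data-dependent discrete finite signed measure, i.e., a weighted artificial sample. The minimax risk in model (iii) is
$$R_n(h)=\sup_\mu\ \inf_{\hat q}\ \sup_{m\in\mathcal M}\mathbf E\|\hat q-q\|_h\qquad(n\ge1).$$
In all minimax risks $\mu$ ranges over the distributions with finite support, of arbitrary size, so no measurability condition on $\mathcal M$ is needed. The choice $\hat q=0$ shows $R_n(h)\le1$. If $Y$ has a density, $K_h*q$ is the mean of the ordinary kernel estimate. Thus $\|\hat q-q\|_h$ measures the part of the error which is not smoothing bias.

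Our first result classifies all classes $\mathcal M$. Unless $R_n(0)$ vanishes, it is of order $1/n$, or asymptotic to an explicit constant times $1/\sqrt n$, or at least $1/2$ for all $n$. No class has a rate such as $n^{-1/3}$ or $n^{-2/3}$. The middle case consists exactly of the classes for which $q$ can be learned in total variation although $m$ cannot be learned with zero-one loss.

Our second result determines $R_n(h)+1/n$ up to a logarithmic factor for every $n$. It covers all classes if $h=0$, and all convex classes of $[0,1]$-valued functions if $0<h\le1$. Our third result reduces models (i) and (ii) to model (iii), up to a factor five.

Rates for density estimates based on artificial data have been derived under smoothness conditions by Felber, Kohler and Krzyżak (2015), Bott, Felber and Kohler (2015), Ditkowski, Fibich and Sagiv (2020) and Kohler and Krzyżak (2021). Matloff (2015) uses unlabeled data to estimate class probabilities. The exact constant for $k$ values in model (i) is in Kamath et al. (2015). We know of no earlier characterization of the risk for general classes. Our estimates correct the artificial data by held-out real data. This device is known as the difference estimator (Cassel, Särndal and Wretman (1976)), as multilevel Monte Carlo (Giles, Nagapetyan and Ritter (2015)) and as prediction-powered inference (Angelopoulos et al. (2023)).

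Learning $m$ itself with zero-one loss is the subject of multiclass learning. Cubes go back to Natarajan (1989), and pseudo-cubes to Daniely and Shalev-Shwartz (2014). Brukhim et al. (2022) proved that pseudo-cubes characterize learnability, by reducing the possible values to short lists. The sharp bound is due to Pabbaraju (2026), building on Hanneke et al. (2026). We use that bound, a counting argument of Alon et al. (1997), compression by voting (Littlestone and Warmuth (1986), David, Moran and Yehudayoff (2016)), and the decorrelation argument of Montanari (2008) and Raghavendra and Tan (2012).

Section 2 contains the classification, and Section 3 the formula for the risk. Section 4 treats the finite information model and defines a density estimate. Section 5 gives two applications, and Section 6 lists what remains open. The main proofs are in the Appendix. Throughout, $c,c_1,c_2$ are positive constants depending at most on $K$, and $c$ may change from line to line.

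## 2 The discrete analog

In this section $h=0$, and we write $R_n=R_n(0)$. Values of functions are called *labels*. A *pattern of size* $s\ge1$ is a finite nonempty subset of $\{(m(x_1),\ldots,m(x_s)):m\in\mathcal M\}$ for some points $x_1,\ldots,x_s$. A pattern is

- a *cube* if it equals $\prod_{i=1}^s\{a_i,b_i\}$ with $a_i\ne b_i$;
- a *pseudo-cube* if, for each of its vectors and each $i$, it contains a second vector which differs from the first exactly in coordinate $i$;
- *rainbow* if each of its vectors has $s$ different entries.

These properties are preserved by projection onto a subset of the coordinates. With $\sup\emptyset=0$, define
$$\begin{aligned}
D&=\text{supremum of the sizes of pseudo-cubes},\\
\Delta_1&=\text{supremum of the sizes of rainbow pseudo-cubes},\\
\Delta_2&=\text{supremum of the numbers of different labels in cubes}.
\end{aligned}$$
Here $D$ is the Daniely–Shalev-Shwartz dimension. Clearly $\Delta_1\le D$ and $\Delta_2\le2D$.

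To describe the constant, let $\mathcal A$ be a finite nonempty family of finite subsets of $\mathbb N$, each with at least two elements. Call $\mathcal A$ *free* if for every $t$ there are an injection $\iota:\mathbb N\to\mathbb R$ and points $x_{A,i}$ ($A\in\mathcal A$, $1\le i\le t$) such that every choice of values in $\iota(A)$ at the points $x_{A,i}$ is realized by some $m\in\mathcal M$. For probability vectors $w=(w_1,\ldots,w_r)$ and $p_1,\ldots,p_r$ set
$$G(w,p)=\sum_y\Big(\sum_{j=1}^rw_j\,p_j(y)(1-p_j(y))\Big)^{1/2}.$$
Let $\Gamma$ be the supremum of $G(w,p)$ over all $r$, $w$ and $p$ such that the supports of $p_1,\ldots,p_r$ are members of one free family.

**Theorem 1** *For every class $\mathcal M$ exactly one of the following holds.*

*(a) $D<\infty$. Then $R_n\le2D/(n+1)$. If two different functions of $\mathcal M$ agree at some point, then $R_n\ge1/(e(n+1))$. Otherwise $R_n=0$.*

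*(b) $D=\infty$ and $\Delta_1+\Delta_2<\infty$. Then $1\le\Gamma\le\sqrt{\Delta_2-1}$ and*
$$\lim_{n\to\infty}\sqrt n\,R_n=\sqrt{2/\pi}\;\Gamma.$$

*(c) $\Delta_1+\Delta_2=\infty$. Then $R_n\ge1/2$ for all $n$.*

*The conclusions of (b) and (c) are unchanged if the statistician may choose $X_1,\ldots,X_n$ from the support of $\mu$ by any sequential, possibly randomized, design.*

**Proof.** See the Appendix.

**Remark 1.** The class of all functions with at most $k\ge2$ values is in case (b). A free family involves at most $k$ labels, and $\Gamma=\sqrt{k-1}$. This gives the constant of Kamath et al. (2015), so for this class knowledge of $\mu$ does not help in the worst case. Next let $d=1$, and let $\mathcal M$ consist of the functions which are polynomials of degree at most $k$ on $(-\infty,0]$ and take values in $\{0,1\}$ on $(0,\infty)$. Now $m$ cannot be learned, and the empirical distribution of the $Y_i$ is not uniformly consistent in total variation. Nevertheless case (b) holds, with $\Gamma=1$.

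**Remark 2.** The constant $1/2$ cannot be improved. For the class of all functions on $\mathbb R$ with $m(x)\in\{0,x\}$ we have $\Delta_2=\infty$. Giving mass $\mu\{x\}/2$ to each $x\neq0$, and the empirical frequency to $0$, shows $R_n\le1/2+1/(2\sqrt n)$.

Nor can $\Delta_1$ be controlled by $\Delta_2$. Brukhim et al. (2022) construct arbitrarily large pseudo-cubes whose projections contain no cube of size two. These become rainbow when different coordinates are given disjoint sets of labels.

## 3 A formula for the minimax risk

For $h>0$ let $I_j=[jh,(j+1)h)$. The *weight* of a cube $\prod_i\{a_i,b_i\}$ is
$$w_h=\sum_{j\in\mathbb Z}\Big(\sum_{i:\,\{a_i,b_i\}\cap I_j\ne\emptyset}\min\Big\{1,\frac{|a_i-b_i|}h\Big\}^2\Big)^{1/2},\qquad w_0=\sum_y\sqrt{\#\{i:y\in\{a_i,b_i\}\}}.$$
With suprema over all cubes of size at most $n$, set
$$W_n(h)=1+\sup w_h\quad(h>0),\qquad W_n(0)=1+\sup w_0+\min\{\Delta_1,n\}.$$

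**Theorem 2** *Assume one of the following.*

*(A) $h=0$, $\mathcal M$ is arbitrary, and $\lambda_n=\log(2n)$.*

*(B) $0<h\le1$, $\mathcal M$ is a convex class of functions with values in $[0,1]$, and $\lambda_n=\log(2n/h)$.*

*Then, for all $n\geq 1$,*
$$c_1\frac{W_n(h)}n\le R_n(h)+\frac1n\le c_2\,\lambda_n^4\,\frac{W_n(h)}n.$$

**Proof.** See the Appendix.

The constants do not depend on $\mathcal M$ or $d$, so the class may vary with $n$.

## 4 The finite information model

Let $q_k$ be the empirical distribution of $Y_1,\ldots,Y_k$. Set
$$R_{n,N}(h)=\inf_{\hat q}\sup_{\mu,m}\mathbf E\|\hat q-q\|_h,\qquad E_k(h)=\sup_{\mu,m}\mathbf E\|q_k-q\|_h,$$
where $\hat q$ may depend only on $\mathcal D_n$ and $X_{n+1},\ldots,X_{n+N}$. The quantity $E_k(h)$ depends on $\mathcal M$ only through the ranges of its members.

**Theorem 3** *For every class $\mathcal M$ and all $h\ge0$, $n\ge1$ and $N\ge0$,*
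$$\max\Big\{R_n(h),\tfrac14E_{n+N}(h)\Big\}\le R_{n,N}(h)\le R_n(h)+E_{n+N}(h).$$

**Proof.** Put $k=n+N$. By convexity of the loss, randomized estimates may be used.

Draw $n$ independent uniform elements of $\{1,\ldots,k\}$, and replace the $j$-th distinct value, wherever it occurs, by $j$. This gives indices $\tau_1,\ldots,\tau_n\le n$. Given the empirical measure $\mu_k$ of $X_1,\ldots,X_k$, the order of these points is uniformly random. Hence $X_{\tau_1},\ldots,X_{\tau_n}$ is an independent sample from $\mu_k$, and its labels are known. Applying to it a nearly optimal estimate for the known distribution $\mu_k$ gives $\mathbf E\|\hat q-q_k\|_h\le R_n(h)+\epsilon$. This proves the upper bound.

If $\mu$ is known, the additional inputs can be simulated. Hence $R_{n,N}(h)\ge R_n(h)$.

Finally, fix $m$ and $\mu$, and reveal $2k$ pairs $(Z_i,Z_i')$ of independent draws from $\mu$. Let independent random signs $\epsilon_i$ select one point of each pair, and take the empirical measure of the selected points as the input distribution. The data involve at most $k$ pairs, and we also reveal these pairs' indices and signs. If $U$ is the set of the remaining indices, the target is a known measure plus
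$$\frac1{4k}\sum_{i\in U}\epsilon_i(\delta_{m(Z_i)}-\delta_{m(Z_i')}).$$
By symmetry, the Bayes risk is at least the expected norm of this term. Since $|U|\ge k$, Jensen's inequality bounds it from below by $\frac14\mathbf E\|q_k-q\|_h$. □

In particular, $\frac14E_n(h)\le R_{n,0}(h)\le E_n(h)$. Without additional inputs, restrictions on $m$ affect the order of the worst-case risk only through the range of $m$.

For convex classes, the estimate behind Theorem 2 is simple and needs no assumption on $\mu$. Let $b=\lfloor n/2\rfloor$, and let $m_n$ be any member of $\mathcal M$ which is computed from the first $b$ observations and interpolates them. Set
$$g_n(y)=\frac1N\sum_{i=1}^NK_h(y-m_n(X_{n+i}))+\frac1b\sum_{i=b+1}^{2b}\big(K_h(y-Y_i)-K_h(y-m_n(X_i))\big).$$
We compare $g_n$ with the kernel estimate $f_N(y)=\frac1N\sum_{i=1}^NK_h(y-Y_{n+i})$, which uses the unobserved real data.

**Corollary 1** *Assume (B), $n\ge2$ and $N\ge b$. Let $m\in\mathcal M$ be measurable, and let $m_n(x)$ be measurable in $x$ and the data. Then, for every distribution of $X$ such that $Y$ has a density $f$,*
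$$\mathbf E\int|g_n-f|\le\mathbf E\int|f_N-f|+c\,\log^4(2n/h)\,\frac{W_n(h)}n.$$

**Proof.** Let $\nu_b$ and $\nu_N$ be the averages of $\delta_{m(X_i)}-\delta_{m_n(X_i)}$ over $b<i\le2b$ and over $n<i\le n+N$. Let $\nu$ be their common mean given $\mathcal D_b$. Then $g_n-f_N=K_h*(\nu_b-\nu_N)$. Since $\nu_N$ is an average of averages of $b$ terms, $\mathbf E\|\nu_N-\nu\|_h\le\mathbf E\|\nu_b-\nu\|_h$. The latter is bounded for arbitrary $\mu$ in (6) below. □

**Remark 3.** No relation between $h$ and the error of $m_n$ is required. By Cauchy–Schwarz, $W_n(h)\le1+2\sqrt{n/h}$. So, apart from the logarithm, the last term never exceeds the order $(nh)^{-1/2}$ obtained from the real data alone.

## 5 Application to two convex classes

Let $\mathcal M$ be the class of nondecreasing functions from $\mathbb R$ to $[0,1]$. In a cube, the intervals between $a_i$ and $b_i$ have disjoint interiors, so each cell $I_j$ contributes at most $\sqrt3$ to $w_h$. Together with $w_h\le 2n$, and cubes formed by consecutive intervals of length $h$, this shows that $W_n(h)$ is of order $\min\{n,1/h\}$. Up to logarithms, artificial data thus replace the term $(nh)^{-1/2}$ by $(nh)^{-1}$.

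Next let $\mathcal M$ consist of the $[0,1]$-valued functions in the unit ball of a Hilbert space with reproducing kernel $k$, where $k(x,x)\le1$. Consider a cube with gaps $\gamma_i=b_i-a_i>0$. For random signs $\epsilon_i$, let $m_\epsilon$ take the value $b_i$ at $x_i$ if $\epsilon_i=1$, and $a_i$ otherwise. Then
$$\frac12\sum_i\gamma_i^2=\mathbf E\sum_i\epsilon_i\gamma_im_\epsilon(x_i)\le\mathbf E\Big\|\sum_i\epsilon_i\gamma_ik(x_i,\cdot)\Big\|\le\Big(\sum_i\gamma_i^2\Big)^{1/2}.$$
Hence $\sum_i\gamma_i^2\le4$ and $W_n(h)\le1+4h^{-3/2}$. If $f$ is Lipschitz continuous, $h=n^{-2/5}$ and $N\ge n^{6/5}$, Corollary 1 gives an $L_1$ error of order $n^{-2/5}\log^4n$. This beats the rate $n^{-1/3}$ of the real data in every dimension, with no further assumption on the distribution of $X$.

## 6 An outlook

We do not know which power of the logarithm, if any, is necessary in Theorem 2. For $h>0$, its upper bound is proved only for convex classes. Our lower bounds use discrete input distributions, so they are not lower bounds for classes of smooth densities $f$. Computational cost has not been considered.

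## 7 Appendix: Proofs of Theorems 1 and 2

### 7.1 The lower bounds

**Cubes.** Take a cube of size $s\le n$ on points $x_1,\ldots,x_s$, and put $\sigma_i=\delta_{a_i}-\delta_{b_i}$. Give mass $1/(2n)$ to each $x_i$ with $i<s$, and the remaining mass to $x_s$. Let $m(x_s)=a_s$, and choose the other labels by independent random signs $\epsilon_i$.

Let $U$ be the set of unobserved indices $i<s$. Given the data, $q$ is a known measure plus $\frac1{4n}\sum_{i\in U}\epsilon_i\sigma_i$. Moreover $\mathbf P\{i\in U\}=(1-\frac1{2n})^n\ge\frac12$. Symmetry and Jensen's inequality give
$$R_n(h)\ge\frac1{8n}\Big(\mathbf E\Big\|\sum_{i\le s}\epsilon_i\sigma_i\Big\|_h-2\Big).$$
By Khintchine's inequality, the expectation is at least $w_0/\sqrt3$ if $h=0$. If $h>0$, it is at least $3^{-1/2}\int(\sum_i\psi_i^2)^{1/2}$, where $\psi_i=K_h*\sigma_i$.

Let $I_j^*=I_{j-3}\cup\dots\cup I_{j+3}$. If $\{a_i,b_i\}$ meets $I_j$, then
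$$\int_{I_j^*}|\psi_i|\ge\tfrac12\min\{1,|a_i-b_i|/h\}.$$
For $|a_i-b_i|\ge2h$ this holds because the two kernels do not overlap. Otherwise $\psi_i$ is supported in $I_j^*$ and within $2h$ of the midpoint $y_0$ of $a_i$ and $b_i$, and $\int(y-y_0)\psi_i(y)\,dy=a_i-b_i$.

Apply Minkowski's inequality on each $I_j^*$ and sum over $j$. This yields $\int(\sum_i\psi_i^2)^{1/2}\ge w_h/14$. So, for every $h\ge0$,
$$R_n(h)\ge\frac{w_h/25-2}{8n}.\tag{1}$$

**Rainbow pseudo-cubes.** Take a rainbow pseudo-cube of size $T$, and let $m$ be uniform on those of its vectors which have a given last entry. Independently, draw distinct indices $i_1,\ldots,i_s$ uniformly from $\{1,\ldots,T-1\}$. Let $\mu$ give mass $\epsilon\le1/s$ to each $x_{i_j}$, and the remaining mass to $x_T$.

For $J\subseteq\{1,\ldots,s\}$ let $p_i^J(y)$ be the conditional probability of $m(x_i)=y$, given the indices $i_j$ and labels $m(x_{i_j})$ for $j\in J$. The rainbow property gives $\sum_ip_i^J(y)\le1$. If $i<T$ is not among the conditioning indices, then $p_i^J(y)\le1/2$, because this holds even when all other coordinates are given. Put
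$$C_J=\sum_{j,k\notin J,\ j\ne k}\ \sum_yp^J_{i_j}(y)\,p^J_{i_k}(y).$$
Averaging over $i_k$ shows $\mathbf EC_J\le s^2/(T-s)$ for each fixed $J$.

Now let $J$ be the set of those $j$ for which $x_{i_j}$ is observed. A label $y$ occurs at one of the remaining points $x_{i_j}$ with posterior probability $P_y=\sum_{j\notin J}p^J_{i_j}(y)$. If $P_y>0$, then $q\{y\}$ equals $\epsilon$ on this event and $0$ otherwise. Since each summand of $P_y$ is at most $1/2$,
$$\min\{P_y,1-P_y\}\ge P_y-4\Big(P_y^2-\sum_{j\notin J}p^J_{i_j}(y)^2\Big).$$
Therefore the posterior expected loss of every estimate is at least
$$\epsilon\,(s-|J|-4C_J).\tag{2}$$

Under random sampling, $J$ is independent of $m$ and of the indices. Take $\epsilon=1/(2n)$ and $s=\min\{n,\lfloor T/17\rfloor\}$. Then $\mathbf E(s-|J|)\ge s/2$ and $4\,\mathbf EC_J\le s/4$, so $R_n\ge s/(8n)$. Together with (1), this proves the lower bound in Theorem 2.

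**Case (a) of Theorem 1.** If different functions differ everywhere, one observation identifies $m$. Otherwise take two functions which agree at $x$ and differ at $x'$. Give mass $1/(n+1)$ to $x'$ and the rest to $x$. The two distributions of $Y$ are at distance $2/(n+1)$, and $x'$ is unobserved with probability at least $1/e$.

**Case (c) of Theorem 1.** We allow sequential designs. If $\Delta_1=\infty$, use (2) with $\epsilon=1/s$. The set $J$ may now depend on the data, but summing over all its possible values gives $\mathbf EC_J\le2^ss^2/(T-s)$. Letting $T\to\infty$ and then $s\to\infty$ gives the lower bound $1$.

If $\Delta_2=\infty$, regard the pairs of a cube as edges on its labels. A minimal set of edges covering all labels has at least half as many edges as there are labels. Each of its edges contains a label which lies in none of its other edges. Let $\mu$ be uniform on the corresponding $s$ points, and choose their labels by fair coins. Each unobserved point contributes at least $1/(2s)$ to the posterior expected loss. So the risk is at least $(s-n)/(2s)$, and $s$ can be arbitrarily large.

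**Case (b) of Theorem 1.** Again we allow sequential designs. That $1\le\Gamma<\infty$ is shown in Section 7.4. Fix $w,p$ as in the definition of $\Gamma$, with all $w_j>0$. For every $t$ there are $r$ disjoint blocks of $t$ points on which, after renaming the labels, $\mathcal M$ realizes every assignment with values in the support of $p_j$ on block $j$.

Let $\mu$ spread mass $w_j$ uniformly over block $j$. Let $\theta_1,\ldots,\theta_r$ be independent Dirichlet vectors with parameters $\alpha p_j$. Given these, draw the labels in block $j$ independently from $\theta_j$. Then $\mathbf E\|q-\sum_jw_j\theta_j\|_0\to0$ as $t\to\infty$. Observing a new point of block $j$ amounts to reading the next term of an independent sequence with law $\theta_j$. Hence the minimax risk is at least the Bayes risk for estimating $\sum_jw_j\theta_j$ from $n$ sequentially allocated draws.

Grant the statistician $\lceil\epsilon n\rceil$ further draws from each sequence, and let $n_j$ be the total number of draws from sequence $j$. Under the posterior the $\theta_j$ are independent Dirichlet vectors. Put $v_{jy}=\theta_j(y)(1-\theta_j(y))$, evaluated at the true $\theta$.

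We have $n_j\ge\epsilon n$. By the strong law of large numbers and the asymptotic normality of beta distributions, the posterior law of $\sum_jw_j\theta_j(y)$ is almost surely asymptotically normal with variance
$$s_y^2=\sum_jw_j^2v_{jy}/n_j.$$
The posterior expected loss of every estimate is therefore at least $(1-o(1))\sqrt{2/\pi}\sum_ys_y$. Two applications of Cauchy–Schwarz, followed by the definition of $\Gamma$, give
$$G(w,\theta)^2\le\sum_ys_y\cdot\sum_y\Big(\sum_jn_jv_{jy}\Big)^{1/2}\le\sum_ys_y\cdot\Gamma\sqrt{n+r\lceil\epsilon n\rceil}.$$
By Fatou's lemma, the lower limit of $\sqrt n$ times the risk is at least
$$\sqrt{2/\pi}\;\frac{\mathbf E\,G(w,\theta)^2}{\Gamma\sqrt{1+r\epsilon}}.$$
Let $\epsilon\to0$ and $\alpha\to\infty$, and take the supremum over $w,p$. The result is $\sqrt{2/\pi}\,\Gamma$.

### 7.2 An inequality for interpolants

In the next two lemmas, $\Lambda$ is a set of at most $\ell$ labels, $\ell\ge2$, $s\le\ell$ and $\lambda=\log_2\ell$. A *cube of* a set $\mathcal H\subseteq\Lambda^s$ is a cube contained in a coordinate projection of $\mathcal H$. The first lemma is the counting argument of Alon et al. (1997).

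**Lemma 1** *Declare some unordered pairs of distinct labels to be far. Suppose that any two members of $\mathcal C\subseteq\Lambda^s$ are far in some coordinate, and that every cube of $\mathcal C$ whose pairs are all far has size at most $V$. Then $\log_2|\mathcal C|\le16(V+1)\lambda^2$.*

**Proof.** Let $\sigma(\mathcal C)$ count these cubes, including the empty one, and let $Q=2\ell^3$. There are at most $\ell^3/2$ choices of a coordinate and a pair, so $\sigma(\mathcal C)\le Q^V$.

We show by induction that $|\mathcal C|\ge Q^k$ implies $\sigma(\mathcal C)\ge2^k$. For $k\ge1$, form at least $|\mathcal C|/4$ disjoint couples of vectors. At least $Q^{k-1}$ of them exhibit the same far pair $\{a,b\}$ in the same coordinate $i$. So the subsets $\{u_i=a\}$ and $\{u_i=b\}$ each have at least $2^{k-1}$ cubes, none of which uses coordinate $i$. A cube common to both yields a further cube of $\mathcal C$ by adding that coordinate. This completes the induction.

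It follows that $\log_2|\mathcal C|\le(V\log_2Q+1)\log_2Q$, and $\log_2Q\le4\lambda$. □

Let $\varphi_j:\Lambda\to[0,1]$ be functions of which at most two are nonzero at each label. For vectors $u,v$ of equal length set
$$\rho(u,v)=\sum_j\Big(\sum_i(\varphi_j(u_i)-\varphi_j(v_i))^2\Big)^{1/2}.$$

**Lemma 2** *Let $\mathcal H\subseteq\Lambda^s$, $v\in\Lambda^s$ and $\omega\ge1$. Assume $\rho(a,b)\le\omega$ for every cube $\prod_i\{a_i,b_i\}$ of $\mathcal H$. Let $T$ be a random set of coordinates with $\mathbf P\{B\subseteq T\}\le2^{-|B|}$ for all $B$. Then, for $x\ge0$, with probability at least $1-2^{-x}$ every $u\in\mathcal H$ which agrees with $v$ outside $T$ satisfies*
$$\rho(u,v)\le c\,(\lambda^4\omega+\lambda x).$$

**Proof.** We may assume that there are at most $2\ell$ indices $j$. Put
$$e_\gamma(u,j)=\#\{i:|\varphi_j(u_i)-\varphi_j(v_i)|>\gamma\},\qquad S_\gamma(u)=\sum_j\sqrt{e_\gamma(u,j)}.$$
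Each $i$ is counted for at most four $j$, so $S_\gamma(u)\le4s$.

*In the first step* we construct the event. Fix $\gamma=4^{-k}$ with $1\le k\le\lceil\lambda/2\rceil$, an integer $1\le r\le s$, and a set $F$ of indices $j$. Let
$$\mathcal H'=\{u\in\mathcal H:e_{\gamma/4}(u,j)\le r\text{ for all }j\notin F\}.$$
Call $a,b$ far if $|\varphi_j(a)-\varphi_j(b)|>\gamma/2$ for some $j\notin F$.

Consider a cube of $\mathcal H'$ with far pairs. Assign such an index $j$ to each of its coordinates, and let $n_j$ be the number of coordinates assigned to $j$. In each of these coordinates, one of the two labels has a $\varphi_j$-value more than $\gamma/4$ away from $\varphi_j(v_i)$. Some $u\in\mathcal H'$ takes all these labels, so $n_j\le r$. Consequently
$$\omega\ge\frac\gamma2\sum_j\sqrt{n_j}\ge\frac{\gamma}{2\sqrt r}\sum_jn_j.$$

Let $\mathcal C\subseteq\mathcal H'$ be a maximal set in which any two vectors are far in some coordinate. By Lemma 1, $\log_2|\mathcal C|\le48\lambda^2\sqrt r\,\omega/\gamma$. For $u'\in\mathcal C$ let $B(u')$ be the set of $i$ such that $u_i'$ is far from $v_i$. With probability at least $1-2^{-x}$, simultaneously for all $\gamma,r,F$ and $u'$,
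$$B(u')\subseteq T\quad\Longrightarrow\quad|B(u')|\le x+1+2\lambda+(\lambda+2)|F|+\log_2|\mathcal C|.\tag{3}$$
This follows from the union bound, because there are at most $\ell^2$ pairs $(\gamma,r)$ and $\sum_F(4\ell)^{-|F|}\le2$.

*In the second step* we derive a recursion on this event. Let $u\in\mathcal H$ agree with $v$ outside $T$. Write $e_j=e_\gamma(u,j)$, $e_j'=e_{\gamma/4}(u,j)$ and $S_\gamma=S_\gamma(u)$. Take $F=\{j:e_j'>r\}$. Then $|F|\le S_{\gamma/4}/\sqrt r$ and $u\in\mathcal H'$.

By maximality, some $u'\in\mathcal C$ is not far from $u$ in any coordinate. Hence $B(u')\subseteq T$, and $B(u')$ contains every $i$ counted by some $e_j$ with $j\notin F$. By (3),
$$\sum_{j:\,e_j'\le r}e_j\le c\Big(x+\frac{\lambda S_{\gamma/4}}{\sqrt r}+\frac{\lambda^2\sqrt r\,\omega}\gamma\Big).\tag{4}$$
For $r=s$ the set $F$ is empty, so (4) also holds for $r>s$.

Let $r_0$ be a positive integer and $r_k=4^kr_0$. If $e_j'\le r_0$, we use $\sqrt{e_j}\le e_j$. If $r_{k-1}<e_j'\le r_k$, we use
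$$\sqrt{e_j}\le\frac{\sqrt{e_j'}}{16}+\frac{4e_j}{\sqrt{e_j'}}\le\frac{\sqrt{e_j'}}{16}+\frac{8e_j}{\sqrt{r_k}}.$$
At most $\lambda$ values $k\ge1$ occur. Summing over $j$ and applying (4) gives, with an absolute constant $c'$,
$$S_\gamma\le\frac{S_{\gamma/4}}{16}+c'\Big(x+\frac{\lambda S_{\gamma/4}}{\sqrt{r_0}}+(\lambda^2\sqrt{r_0}+\lambda^3)\frac\omega\gamma\Big).$$
With $r_0=\lceil16c'\lambda\rceil^2$ this yields
$$\gamma S_\gamma\le\frac12\cdot\frac\gamma4S_{\gamma/4}+c\,(x+\lambda^3\omega).$$

At the smallest scale we have $\gamma\le1/\ell$, and so $(\gamma/4)S_{\gamma/4}\le1$. By induction, $\gamma S_\gamma\le c(x+\lambda^3\omega)$ at all our scales. Finally, for $|z|\le1$,
$$|z|\le\ell^{-1}\mathbb I_{[z\ne0]}+\sum_\gamma4\gamma\,\mathbb I_{[|z|>\gamma]}.$$
The triangle inequality gives $\rho(u,v)\le4+4\sum_\gamma\gamma S_\gamma$, and there are at most $\lambda$ scales. □

**The upper bound of Theorem 2 under (B).** We may assume $n\ge2$. Define $b$, $m_n$, $\nu_b$ and $\nu$ as in Section 4, and let $\hat q$ be the distribution of $m_n(X)$ plus $\nu_b$. Then $\hat q-q=\nu_b-\nu$.

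For $\theta\in[0,1)$ let $\rho_\theta$ be defined by the functions $\varphi_j(a)=K(j+\theta-a/h)/\|K\|_\infty$, $j\in\mathbb Z$. Substituting $y=h(j+\theta)$ and symmetrizing, we obtain
$$\mathbf E\|\nu_b-\nu\|_h\le\frac{2\|K\|_\infty}b\int_0^1\mathbf E\,\rho_\theta\big((m_n(X_i))_{i\le2b},(m(X_i))_{i\le2b}\big)\,d\theta.\tag{5}$$

Fix $\theta$. By exchangeability, we may regard $X_1,\ldots,X_{2b}$ as a random ordering of fixed points $z_1,\ldots,z_{2b}$. The second half corresponds to a uniformly random set $T$ of $b$ indices, so $\mathbf P\{B\subseteq T\}\le2^{-|B|}$. Moreover, $m_n(z_i)=m(z_i)$ for $i\notin T$.

Round all vectors $(u(z_i))_i$, $u\in\mathcal M$, down to multiples of $\eta=h/n$. Call the resulting set $\mathcal H$, and take $\ell=2n/h$. Since $K$ is Lipschitz, changing each entry by at most $\eta$ changes $\rho_\theta$ by at most $c$.

Let $\prod_i\{a_i,b_i\}$ be a cube of $\mathcal H$, with $a_i<b_i$. For every choice of signs, some function in $\mathcal M$ is at least $b_i$ in the positive coordinates and at most $a_i+\eta$ in the others. Hence no linear functional strictly separates a point of $\prod_i[a_i+\eta,b_i]$ from these finitely many vectors. The box therefore lies in their convex hull.

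As $\mathcal M$ is convex, deleting the degenerate coordinates from $\prod_i\{a_i+\eta,b_i\}$ leaves a cube of $\mathcal M$, or nothing. Each $\varphi_j$ vanishes outside $I_{j-1}\cup I_j\cup I_{j+1}$ and satisfies $|\varphi_j(a)-\varphi_j(a')|\le c\min\{1,|a-a'|/h\}$. So the hypothesis of Lemma 2 holds with $\omega=cW_n(h)$. Integrating its tail bound and using (5) gives
$$\mathbf E\|\nu_b-\nu\|_h\le c\,\lambda_n^4\,W_n(h)/n.\tag{6}$$
Finiteness of the support of $\mu$ was not used. □

### 7.3 Reduction of the set of labels

From now on $h=0$ and $\mu$ has finite support. The next lemma allows us to work with finite subclasses of $\mathcal M$.

**Lemma 3** *The risk $\inf_{\hat q}\sup_m\mathbf E\|\hat q-q\|_0$ is the supremum of the Bayes risks of the finitely supported priors on $\mathcal M$.*

**Proof.** Truncating the masses $\hat q\{y\}$ to $[0,1]$ does not increase the loss. So we may regard an estimate as a point of a compact product of intervals, indexed by data sets and labels. The risk at $m$ is convex and lower semicontinuous on this product.

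Let $r$ exceed the supremum of the Bayes risks. For finitely many $m$, only finitely many data sets and labels matter, and the minimax theorem gives an estimate with risk at most $r$ at each of them. By compactness, one estimate has risk at most $r$ at all $m$. The reverse inequality is trivial. □

The following lemma and its proof are due to Pabbaraju (2026) and Hanneke et al. (2026). The binary case is in Haussler, Littlestone and Warmuth (1994).

**Lemma 4** *Let $H\subseteq\mathbb R^s$ be finite, and suppose that no projection of $H$ contains a pseudo-cube of size $V+1$. Then there are rules for predicting each coordinate from the others which make at most $V$ errors on each $v\in H$.*

**Proof.** Let $U\subseteq H$, and project $U$ onto $V+1$ coordinates. The projected vectors can be removed one by one so that each is distinguished from all the remaining ones by some $V$ of its coordinates. The indicators of agreement in these $V$ coordinates form a triangular system. Hence, on $U$, a product of $V+1$ indicators $\mathbb I_{[v_i=a_i]}$ is a linear combination of products of $V$ of them.

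It follows that $\mathbb R^U$ has a basis of products with at most $V$ factors. Let $U_{-i}$ be the projection which deletes coordinate $i$. At most $|U_{-i}|$ basis elements do not involve $i$, and so
$$\sum_i(|U|-|U_{-i}|)\le V|U|.$$

A *line* in direction $i$ is a maximal set $e\subseteq H$ of vectors agreeing outside coordinate $i$. The last display says $\sum_e(|e\cap U|-1)_+\le V|U|$. Form a network with capacity $|e|-1$ from the source to each line $e$, capacity $1$ from $e$ to each of its vectors, and capacity $V$ from each vector to the sink. A cut with the vectors $U$ on the source side has capacity at least
$$V|U|+\sum_e\min\{|e|-1,|e\setminus U|\}\ge\sum_e(|e|-1).$$
So there is an integral flow in which each line feeds all but one of its vectors. On each line, predict that vector. □

**The upper bound in case (a) of Theorem 1.** By Lemma 3 we may take $\mathcal M$ finite. For each finite set of points, fix rules as in Lemma 4 for the restrictions of $\mathcal M$ to that set. At an observed point let $m_n$ be the observed label. At any other point $x$, use the rule for $\{X_1,\ldots,X_n,x\}$. By exchangeability, $\mathbf P\{m_n(X)\ne m(X)\}\le D/(n+1)$. Take for $\hat q$ the distribution of $m_n(X)$. □

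An *example* is a point together with a label. A *rule* assigns a prediction function to each finite set of examples.

**Lemma 5** *Let $Z$ be a set of at most $t$ examples, each with a color, and let $V\ge1$ be an integer. Suppose that, in every subset of $Z$ with distinct colors, a given rule predicts at most $V$ examples wrongly from the other examples of the subset. Then there are $J=\lceil8\log(2t)\rceil$ subsets of $Z$, each of size less than $8V$, such that the examples which are not predicted correctly from more than half of these subsets have fewer than $64V$ colors.*

**Proof.** We may assume that $Z$ has at least $64V$ colors. Let $P$ be a distribution on $Z$ which gives each color mass at most $1/(64V)$. Draw $8V$ examples from $P$. Predict the last one from those earlier examples whose color occurs only once among the earlier ones.

With probability at least $7/8$ the last color is new. In that case the prediction is a leave-one-out prediction within the set of all uniquely colored examples of the sample. By exchangeability, the error probability is at most $1/8+V/(8V)=1/4$.

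By the minimax theorem, there is a random subset of size less than $8V$ whose error probability is at most $1/4$ under every such $P$. The examples which it misses with probability above $1/4$ therefore have fewer than $64V$ colors. Draw $J$ independent copies of this subset. By Hoeffding's inequality, any other example is missed by at least half of them with probability at most $e^{-J/8}\le1/(2t)$. A union bound finishes the proof. □

**Lemma 6** *Let $\mathcal M$ be finite and let $V\ge\max\{1,\Delta_1\}$ be an integer.*

*(a) From $\mathcal D_t$ one can construct a function $g$ and a set $L$ of fewer than $64V$ labels such that, for all $m\in\mathcal M$,*
$$\mathbf E\,\mu\{x:m(x)\notin L\cup\{g(x)\}\}\le cV\log^2(2t)/t.$$

*(b) If also $\Delta_2\le V$, there is an integer $\kappa$, depending only on $V$, with the following property. From $\mathcal D_t$ one can construct a set $L^*$ of at most $\kappa$ labels and a function $\hat m$ such that, for all $m\in\mathcal M$,*
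$$\mathbf E\,\mu\{x:\hat m(x)\ne m^*(x)\}\le\kappa\log^2(2t)/t.$$
*Here $m^*$ is obtained from $m$ by replacing all labels in $L^*$ by one new symbol $*$.*

**Proof.** We use the following compression bound. Suppose that, for fixed $m$, a set of points is determined by a list of $k$ sample points, with blanks allowed, and contains no sample point. By a union bound over the lists of indices, its measure exceeds $\epsilon$ with probability at most $(t+1)^k(1-\epsilon)^{t-k}$. So its expected measure is at most $ck\log(2t)/t$. For $k>t/2$ this conclusion is trivial.

(a) For each finite set of points, apply Lemma 4 to the restrictions of those functions of $\mathcal M$ which are injective on that set. This defines a rule, with fixed arbitrary predictions where Lemma 4 prescribes none. Color each example of $\mathcal D_t$ by its label. Then Lemma 5 applies.

Let $g$ be the plurality vote of the $J$ predictions, with a fixed rule for ties. Let $L$ be the set of exceptional colors. Then $m(X_i)\in L\cup\{g(X_i)\}$ for all $i\le t$, and $(g,L)$ is determined by a list of $8VJ+64V$ sample points. The compression bound gives (a).

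(b) Given $(g,L)$, consider a finite set of points at which the values of $g$ are distinct and lie outside $L$. Let $H$ consist of the binary vectors $(\mathbb I_{[u(x)=g(x)]})_x$ of those $u\in\mathcal M$ which satisfy $u(x)\in L\cup\{g(x)\}$ on this set.

A binary pseudo-cube is a full cube. Suppose that a projection of $H$ equals $\{0,1\}^s$, and choose one function $u$ for each of its vectors. Call two distinct labels far if they are not both in $L$. Any two chosen functions are far at one of the $s$ points. A cube of the chosen functions with far pairs contains the label $g(x)$ for each of its points, so its size is at most $\Delta_2\le V$. Lemma 1 gives
$$s\le16(V+1)\log_2^2(64V+s).$$
Thus $s\le V'$ for an integer $V'\ge1$ depending only on $V$.

Lemma 4 now provides a rule for the binary label $\beta(x)=\mathbb I_{[m(x)=g(x)]}$, which depends only on $(g,L)$. Apply Lemma 5, with $V'$, to the sample points with $g(X_i)\notin L$, colored by $g(X_i)$. We obtain a majority vote $\hat\beta$ and a set $L'$ of fewer than $64V'$ exceptional colors. Put $L^*=L\cup L'$. Let $\hat m(x)=g(x)$ if $g(x)\notin L^*$ and $\hat\beta(x)=1$, and let $\hat m(x)=*$ otherwise.

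Let $x$ be a sample point, so that $m(x)\in L\cup\{g(x)\}$. If $g(x)\in L^*$, then $m^*(x)=*=\hat m(x)$. If $g(x)\notin L^*$, then $\hat\beta(x)=\beta(x)$, and again $\hat m(x)=m^*(x)$. Since $(\hat m,L^*)$ is determined by a list of $(V+V')(8J+64)$ sample points, the compression bound gives (b). □

**The upper bound of Theorem 2 under (A).** Since $R_n\le1$, we may assume $n\ge3$ and $\Delta_1<n$. By Lemma 3 we may take $\mathcal M$ finite. Put $V=\max\{1,\Delta_1\}\le W_n(0)$, and use three blocks of $b=\lfloor n/3\rfloor$ observations.

Construct $(g,L)$ from the first block by Lemma 6(a). Among the functions $u\in\mathcal M$ which interpolate the second block, let $m_n$ minimize
$$\epsilon(u)=\mu\{x:u(x)\notin L\cup\{g(x)\}\}.$$
Then $\epsilon(m_n)\le\epsilon(m)$. Let $\hat q$ be the distribution of $m_n(X)$ plus the average of $\delta_{Y_i}-\delta_{m_n(X_i)}$ over the third block.

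Define $\rho$ by the indicators of single labels. As in (5), the risk is at most $(2/b)\,\mathbf E\rho(m_n,m)$, where both functions are evaluated at the points of the last two blocks. Condition on the first block, and regard these points as a random ordering of $z_1,\ldots,z_{2b}$. Let $T$ be the set of indices in the third block.

Put $\Lambda=L\cup\{g(z_1),\ldots,g(z_{2b})\}$ and $\ell=65n$. For $u\in\mathcal M$ let $O(u)$ be the set of $i$ with $u(z_i)\notin\Lambda$ or $m(z_i)\notin\Lambda$. The function $m_n$ equals $m$ on the second block and is independent of the third. Hence, unconditionally,
$$\mathbf E|O(m_n)|\le3b\,\mathbf E\epsilon(m)\le cV\lambda_n^2.$$

For each set $O$, apply Lemma 2 to the vectors $(u(z_i))_{i\notin O}$ with $O(u)=O$. Use the random set $T\setminus O$, $\omega=W_n(0)$ and $x=(|O|+1)\log_2\ell$. The exceptional probabilities sum to at most $\ell^{-1}(1+1/\ell)^{2b}\le1/n$, and $\rho\le2n$ always. The coordinates in $O$ contribute at most $2|O|$ to $\rho$. Therefore
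$$\mathbf E\rho(m_n,m)\le c\big(\lambda_n^4W_n(0)+\lambda_n^2(\mathbf E|O(m_n)|+1)\big)\le c\lambda_n^4W_n(0).$$
This completes the proof of Theorem 2. □

### 7.4 The exact constant

Assume $\Delta_1+\Delta_2<\infty$, and let $m$ be drawn from a finitely supported prior. Apply Lemma 6(b) to the support of the prior, with $V=\max\{1,\Delta_1,\Delta_2\}$. This gives $L^*$ and $\hat m$, based on $\mathcal D_t$, and a constant $\kappa$ depending only on $\mathcal M$. For $u\ge t$ put
$$p_{u,x}(y)=\mathbf P\{m(x)=y\mid\mathcal D_u\},\qquad v_u(y)=\int p_{u,x}(y)(1-p_{u,x}(y))\,\mu(dx).$$

**Lemma 7** *There is a sequence $\epsilon_t\to0$, depending only on $\mathcal M$, such that for every prior, every $\mu$ and every $t$, some integer $u\in[t,2t]$ satisfies*
$$\mathbf E\sum_{y\notin L^*}v_u(y)\le\frac{2\kappa\log^2(2t)}t,\qquad\mathbf E\sum_{y\in L^*}\sqrt{v_u(y)}\le\Gamma+\epsilon_t.\tag{7}$$

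**Proof.** The posterior mean minimizes the squared error. Comparing $p_{u,x}(y)$ with $\mathbb I_{[\hat m(x)=y]}$ and using Lemma 6(b) gives the first inequality for all $u\ge t$.

Fix $0<\eta<1$. Given $\mathcal D_u$, let
$$A(x)=\{y\in L^*:p_{u,x}(y)\ge\eta\},\qquad\mathcal A=\{A:|A|\ge2,\ \mu\{x:A(x)=A\}\ge\eta\}.$$
Identify $L^*$ with a subset of $\{1,\ldots,\kappa\}$. Call $\mathcal A$ *bad* if it is nonempty and not free. We show that this is unlikely for a suitable $u$.

There are only finitely many families of subsets of $\{1,\ldots,\kappa\}$. So there is a number $\tau$ such that every bad family violates the definition of freeness already with $\tau$ points per set. Choose $s$, depending only on $\eta,\kappa,\tau$, so large that with probability at least $1/2$ a sample of $s$ points from $\mu$ contains, for each $A\in\mathcal A$, at least $\tau$ points with $A(x)=A$.

Let $Z(x)=m(x)$ if $m(x)\in L^*$, and let $Z(x)$ be one further symbol otherwise. Let $H_u$ be the conditional entropy of $Z(X)$ given $\mathcal D_u$ and an independent point $X$. For $u\ge t$, the numbers $H_u$ are nonincreasing and lie in $[0,\log(\kappa+1)]$. So, for $t\ge s$, some $u\in[t,2t]$ satisfies
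$$H_u-H_{u+s}\le\frac{\log(\kappa+1)}{\lfloor t/s\rfloor}.$$

Given $\mathcal D_u$ and $X_{u+1},\ldots,X_{u+s}$, compare the joint law of $Z(X_{u+1}),\ldots,Z(X_{u+s})$ with the product of its marginals. By the chain rule, and since further conditioning reduces entropy, the expected Kullback–Leibler divergence of the joint law from the product is at most
$$\sum_{i=1}^s(H_u-H_{u+i-1})\le s\,(H_u-H_{u+s}).$$

Suppose that $\mathcal A$ is bad and that each of its sets is hit $\tau$ times. Then some assignment of values in $A(x)$ to at most $s$ of these points is realized by no function of $\mathcal M$. It has probability zero under the joint law, and at least $\eta^s$ under the product law. Pinsker's and Jensen's inequalities give
$$\frac{\eta^s}2\,\mathbf P\{\mathcal A\text{ is bad}\}\le\Big(\frac{s\log(\kappa+1)}{2\lfloor t/s\rfloor}\Big)^{1/2}.$$
The right-hand side tends to zero as $t\to\infty$, uniformly in the prior and in $\mu$.

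Now suppose that $\mathcal A$ is not bad. For $A(x)\in\mathcal A$ let $\tilde p_x$ be $p_{u,x}$ conditioned on $A(x)$. Put $\delta=\sum_{y\notin L^*}v_u(y)$. For $y\in L^*$ write
$$v_u(y)=\int\sum_{y'\ne y}p_{u,x}(y)p_{u,x}(y')\,\mu(dx).$$
The terms with $y'\notin L^*$ contribute at most $\delta$. Of the others, those with $\{y,y'\}\not\subseteq A(x)$ contribute at most $\kappa\eta$. The points with $|A(x)|\ge2$ and $A(x)\notin\mathcal A$ have mass at most $2^\kappa\eta$. Thus
$$v_u(y)\le\sum_{x:\,A(x)\in\mathcal A}\mu\{x\}\,\tilde p_x(y)(1-\tilde p_x(y))+(\kappa+2^\kappa)\eta+\delta.$$
By the definition of $\Gamma$,
$$\sum_{y\in L^*}\sqrt{v_u(y)}\le\Gamma+\kappa\sqrt{(\kappa+2^\kappa)\eta+\delta}.$$
If $\mathcal A$ is bad, the left-hand side is at most $\kappa$. Take expectations, and let $t\to\infty$ and then $\eta\to0$. □

**The bounds on $\Gamma$ in case (b) of Theorem 1.** A free family involving $k$ labels yields a cube with $k$ labels, so $k\le\Delta_2$. Cauchy–Schwarz gives $G(w,p)\le\sqrt{k(1-1/k)}$. Hence $\Gamma\le\sqrt{\Delta_2-1}$.

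Since $D=\infty$, there is a pseudo-cube of size $4t$ for every $t$. Let the prior be uniform on its vectors, and let $\mu$ be uniform on its points. After $u\le2t$ observations, at least half of the points are unobserved, and $p_{u,x}(y)\le1/2$ at these points. Thus $\sum_yv_u(y)\ge1/4$. Since $v_u(y)\le\sqrt{v_u(y)}$, (7) forces $\Gamma>0$. So a free family exists, and the uniform distribution on one of its sets shows $\Gamma\ge1$.

**The upper bound in case (b) of Theorem 1.** For large $n$ take $t=\lceil n^{3/4}\rceil$, choose $u$ by Lemma 7, and put $n'=n-u$. Define
$$\xi_i(y)=\mathbb I_{[Y_i=y]}-p_{u,X_i}(y),\qquad\hat q\{y\}=\int p_{u,x}(y)\,\mu(dx)+\frac1{n'}\sum_{i=u+1}^n\xi_i(y).$$
Given $m$ and $\mathcal D_u$, the error $\hat q\{y\}-q\{y\}$ is the centered average of the independent, identically distributed variables $\xi_i(y)$. Also
$$\mathbf E\{|\xi_i(y)|\mid\mathcal D_u\}=2v_u(y),\qquad\mathbf E\{\xi_i(y)^2\mid\mathcal D_u\}=v_u(y).$$
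For $y\notin L^*$ we use the first identity, which bounds the expected absolute error given $\mathcal D_u$ by $4v_u(y)$.

For $y\in L^*$ we use the mean central limit theorem (Goldstein (2010)). It states that, for $k$ independent copies of a centered variable $\xi$ with variance $\sigma^2>0$, the $L_1$ distance between the distribution function of the standardized sum and the standard normal one is at most $\mathbf E|\xi|^3/(\sigma^3\sqrt k)$. If $|\xi|\le2$, the sum therefore has expected absolute value at most $\sigma\sqrt{2k/\pi}+2$. Apply this given $m$ and $\mathcal D_u$, and average over $m$ by Jensen's inequality. The expected absolute error given $\mathcal D_u$ is then at most $\sqrt{2v_u(y)/(\pi n')}+2/n'$.

By (7), the Bayes risk is at most
$$\sqrt{\frac2{\pi n'}}\,(\Gamma+\epsilon_t)+\frac{2\kappa}{n'}+\frac{8\kappa\log^2(2t)}t=\frac{\sqrt{2/\pi}\,\Gamma+o(1)}{\sqrt n},$$
uniformly in the prior and in $\mu$. By Lemma 3 the same bound holds for $R_n$. Random sampling is a particular sequential design, so the proof of Theorem 1 is complete. □
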